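\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\to}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}

\title[A Short Proof of LAN for the Rough fOU Process]{A Short Proof of Local Asymptotic Normality and Efficiency for the Ergodic Rough Fractional Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chiba and Takabatake proved local asymptotic normality, and asymptotic efficiency of the maximum likelihood estimator, for the two drift parameters of a continuously observed ergodic fractional Ornstein-Uhlenbeck process with Hurst parameter $H<1/2$. We give a short proof of their theorems. Differentiating one kernel shows that the process entering the likelihood solves the classical Langevin equation, up to a drift of order $t^{-1/2-H}$. It\^o's formula then gives the limit of the observed information, together with its exact rate of convergence.
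\end{abstract}

\maketitle

\section{Introduction}
Let $B^{H}$ be a fractional Brownian motion with Hurst parameter $H\in(0,1/2)$, and suppose that we observe the whole path of the solution of
\begin{equation}\label{sde}
\mathrm{d}X_{t}=(\gamma-\alpha X_{t})\dd t+\sigma\dd B_{t}^{H},\qquad X_{0}=x_{0},\quad t\in[0,T].
\end{equation}
The constants $H$, $\sigma>0$ and $x_{0}\in\R$ are known. For $\alpha>0$ this is the ergodic fractional Ornstein-Uhlenbeck (fOU) process with long-run mean $\mu=\gamma/\alpha$. The problem is to estimate, as $T\to\infty$, either of the parameters
\[
\widetilde{\theta}=(\alpha,\gamma)\in\Theta\quad\text{or}\quad\theta=(\alpha,\mu)\in\Theta,\qquad\Theta:=(0,\infty)\times\R.
\]

When $\mu=0$ is known, the maximum likelihood estimator (MLE) of $\alpha$ was studied in \cite{KL,BK,BCS}. The model with unknown mean was treated in \cite{LR17,LR19} for $H>1/2$, and in \cite{TXY,C} also for $H<1/2$. In the latter case the MLEs of $\alpha$ and $\gamma$ both converge at the rate $\sqrt{T}$, but their joint limit is degenerate. Chiba and Takabatake \cite{CT} removed the degeneracy by means of non-diagonal rate matrices, a device used earlier in \cite{BF}. They proved local asymptotic normality (LAN) and asymptotic normality of the MLE in both parameterizations, and deduced that the efficient rates for $\alpha$, $\gamma$ and $\mu$ are $\sqrt{T}$, $\sqrt{T}$ and $T^{1-H}$ when $\mu\neq0$.

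The difficult step in such results is the law of large numbers
\begin{equation}\label{lln}
\frac{1}{T}\int_{0}^{T}Q_{t}^{2}\dd t\longrightarrow\frac{1}{2\alpha},
\end{equation}
where $Q$ is the weighted fractional integral of $X-\mu$ which appears in the likelihood. One approach to \eqref{lln} analyzes the Laplace transform of the left-hand side through Riccati equations or Bessel functions \cite{KL,BK,BCS,LR19}. The approach of \cite{C,CT} passes to the stationary solution and splits the kernel of $Q$. It evaluates the mean from the spectral density, and bounds the variance, which in \cite{CT} is a six-fold integral, from the decay of the covariance function.

The contribution of this paper is a proof of the theorems of \cite{CT}, with no additional assumption, which needs neither approach. We show that
\begin{equation}\label{idea}
\mathrm{d}Q_{t}=-\alpha Q_{t}\dd t+\mathrm{d}W_{t}+\rho_{t}\dd t,
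\end{equation}
where $W$ is a Wiener process and $\rho_{t}$ is a constant times $t^{-1/2-H}$ times a weighted average of $X-\mu$ over $[0,t]$. To see that $\rho$ is negligible, it is enough to know that $X$ has bounded moments. Then \eqref{lln} is It\^o's formula for $Q^{2}$, as in the classical case $H=1/2$. The complete argument is in Sections~\ref{sec:lemma} and \ref{sec:prop}.

The closest precedent for \eqref{idea} is due to Kleptsyna and Le Breton \cite{KL}. For $H>1/2$ and $x_{0}=\mu=0$, they express $Q$ by two stochastic integrals with respect to the transformed observation, and this already shows that $Q$ is a semimartingale (see Remark~\ref{rem:KL}). What we add is the expression of the extra drift through the original path, which makes its size evident. The formulation of the theorems, and their reduction to the convergence of the observed information, follow \cite{CT}. Apart from basic It\^o calculus, we quote only the likelihood formula, the martingale central limit theorem and, for the lower bounds, the H\'ajek-Le Cam theorem. All three are also quoted in \cite{CT}.

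Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} describes the likelihood and the MLEs. The theorems are stated in Section~\ref{sec:main}, applied to efficiency in Section~\ref{sec:eff}, and proved in Section~\ref{sec:proof}.

\section{Notation}\label{sec:notation}
Put $g(\alpha,\mu):=(\alpha,\alpha\mu)$. We fix $\theta_{0}=(\alpha_{0},\mu_{0})\in\Theta$ and write $g(\theta_{0})=(\alpha_{0},\gamma_{0})$. From now on, $X$ is the solution of \eqref{sde} for this parameter on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$, and $Z:=X-\mu_{0}$. For $\widetilde{\theta}\in\R^{2}$, let $\widetilde{P}_{\widetilde{\theta}}^{T}$ be the law of the solution of \eqref{sde} on $C[0,T]$, and let $P_{\theta}^{T}:=\widetilde{P}_{g(\theta)}^{T}$. We use the constants $\delta:=1/2-H\in(0,1/2)$,
\[
\bar{d}_{H}:=\Gamma(\delta)\left(\frac{2H\Gamma(1+\delta)\Gamma(1-\delta)}{\Gamma(1+2\delta)}\right)^{1/2},\qquad
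\lambda_{H}:=\frac{2H\Gamma(2+2\delta)\Gamma(1-\delta)}{\Gamma(1+\delta)},
\]
and $c:=(\sigma\bar{d}_{H})^{-1}$.
\begin{enumerate}
\item For a continuous path $z$, define the continuous path $\beta[z]$ by $\beta_{0}[z]:=0$ and
\[
\beta_{t}[z]:=c\,t^{-\delta}\int_{0}^{t}(t-s)^{\delta-1}s^{\delta}z_{s}\dd s
=c\,t^{\delta}\int_{0}^{1}(1-v)^{\delta-1}v^{\delta}z_{tv}\dd v.
\]
Set $Q_{t}:=\beta_{t}[Z]$. Note that $\beta_{t}[1]=c\,\mathrm{B}(\delta,1+\delta)\,t^{\delta}$, where $\mathrm{B}$ is the beta function.
\item For $0<s\leq t$, set
\begin{gather*}
\eta(t,s):=\bar{d}_{H}^{-1}s^{\delta}\int_{s}^{t}(u-s)^{\delta-1}u^{-\delta}\dd u,\\
W_{t}:=\int_{0}^{t}\eta(t,s)\dd B_{s}^{H},\qquad Y_{t}:=\frac{1}{\sigma}\int_{0}^{t}\eta(t,s)\dd X_{s}.
\end{gather*}
It is classical that $W$ is a standard Wiener process with the same completed filtration as $(B_{t}^{H})_{t\geq0}$; see \cite{NVV,TV}. Since the drift of $X$ is $-\alpha_{0}Z$, Fubini's theorem gives
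\begin{equation}\label{Y}
Y_{t}=-\alpha_{0}\int_{0}^{t}Q_{u}\dd u+W_{t}.
\end{equation}
\item With $\ast$ denoting transposition, set
\[
V_{t}^{T}:=\begin{pmatrix}T^{-1/2}Q_{t}\\T^{H-1}\beta_{t}[1]\end{pmatrix},\qquad
S_{T}:=\int_{0}^{T}V_{t}^{T}\dd W_{t},\qquad
G_{T}:=\int_{0}^{T}V_{t}^{T}(V_{t}^{T})^{\ast}\dd t,
\]
and
\[
A_{T}:=\begin{pmatrix}\sqrt{T}&0\\\mu_{0}T^{1-H}&-T^{1-H}\end{pmatrix},\qquad
\Sigma:=\diag\left(\frac{1}{2\alpha_{0}},\frac{1}{\sigma^{2}\lambda_{H}}\right).
\]
\end{enumerate}
The norm of $L^{p}(\mathbb{P})$, $1\leq p<\infty$, is written $\|\cdot\|_{p}$. The symbol $\lesssim$ hides a constant which depends only on $p,H,\sigma,\theta_{0}$ and $x_{0}$. Limits in probability ($\toP$) and in law ($\toL$) are taken under $\mathbb{P}$ as $T\to\infty$.

\section{Preliminary Results on the Fractional Ornstein-Uhlenbeck Process}\label{sec:prelim}
\subsection{Moments of the Solution}
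Solving the linear equation \eqref{sde} path by path gives
\[
Z_{t}=e^{-\alpha_{0}t}(x_{0}-\mu_{0}+\sigma B_{t}^{H})+\sigma\alpha_{0}\int_{0}^{t}e^{-\alpha_{0}(t-s)}(B_{t}^{H}-B_{s}^{H})\dd s.
\]
As $\|B_{t}^{H}-B_{s}^{H}\|_{p}\lesssim|t-s|^{H}$, Minkowski's inequality shows that
\begin{equation}\label{moments}
\sup_{t\geq0}\|Z_{t}\|_{p}<\infty\qquad\text{for every }p\geq1.
\end{equation}

\subsection{Representation of the Likelihood Ratio}
We quote the Girsanov formula for fractional Brownian motion \cite{NO,TV}. It states that the laws $\widetilde{P}_{\widetilde{\theta}}^{T}$, $\widetilde{\theta}=(\alpha,\gamma)\in\R^{2}$, are equivalent, and that
\[
\ell_{T}(\widetilde{\theta}):=\log\frac{\mathrm{d}\widetilde{P}_{\widetilde{\theta}}^{T}}{\mathrm{d}P_{\theta_{0}}^{T}}(X)
=\int_{0}^{T}\beta_{t}[z]\dd W_{t}-\frac{1}{2}\int_{0}^{T}\beta_{t}[z]^{2}\dd t,
\]
where $z$ is the difference of the two drifts:
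\[
z=(\gamma-\gamma_{0})-(\alpha-\alpha_{0})X=-(\alpha-\alpha_{0})Z-\{\mu_{0}(\alpha-\alpha_{0})-(\gamma-\gamma_{0})\}.
\]
By linearity of $\beta$, this reads
\begin{equation}\label{LR}
\ell_{T}(\widetilde{\theta})=-\langle h,S_{T}\rangle-\frac{1}{2}\langle h,G_{T}h\rangle,\qquad h=A_{T}(\widetilde{\theta}-g(\theta_{0})).
\end{equation}

\subsection{Maximum Likelihood Estimators}
The matrix $G_{T}$ is almost surely positive definite (Proposition~\ref{prop}). Hence the likelihood has a unique maximizer $\widehat{g(\theta)}_{T}=(\widehat{\alpha}_{T},\widehat{\gamma}_{T})$ in $\R^{2}$, and \eqref{LR} gives
\begin{equation}\label{MLE}
A_{T}\bigl(\widehat{g(\theta)}_{T}-g(\theta_{0})\bigr)=-G_{T}^{-1}S_{T}.
\end{equation}
The MLE $\widehat{\theta}_{T}=(\widehat{\alpha}_{T},\widehat{\mu}_{T})$ of $\theta$ is given by $\widehat{\mu}_{T}:=\widehat{\gamma}_{T}/\widehat{\alpha}_{T}$ if $\widehat{\alpha}_{T}\neq0$. We put $\widehat{\theta}_{T}:=0$ otherwise.

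\section{Main Results}\label{sec:main}
The following is the matrix form of the six conditions in \cite[Assumption~4.1]{CT}.
\begin{assumption}\label{ass}
The deterministic $2\times2$ matrices $\varphi_{T}$, $T>0$, are invertible, and $\widetilde{\varphi}_{T}:=A_{T}\varphi_{T}$ converges as $T\to\infty$ to an invertible matrix $\overline{\varphi}$.
\end{assumption}
For such matrices we put
\[
\mathcal{I}(\theta_{0}):=\overline{\varphi}^{\ast}\Sigma\overline{\varphi},\qquad
\Delta_{T}:=-\widetilde{\varphi}_{T}^{\ast}S_{T},\qquad
\Psi_{T}:=J_{g}(\theta_{0})^{-1}\varphi_{T},
\]
where $J_{g}(\theta_{0})=\left(\begin{smallmatrix}1&0\\\mu_{0}&\alpha_{0}\end{smallmatrix}\right)$ is the Jacobian matrix of $g$. The matrix $\mathcal{I}(\theta_{0})$ is positive definite. Since $A_{T}^{-1}\to0$, both $\varphi_{T}$ and $\Psi_{T}$ tend to zero.

\begin{remark}[\textit{Examples of $\varphi_{T}$}]
Two choices are given in \cite{CT}. The first is
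\begin{equation}\label{ex1}
\varphi_{T}=A_{T}^{-1}=\begin{pmatrix}T^{-1/2}&0\\\mu_{0}T^{-1/2}&-T^{H-1}\end{pmatrix},
\end{equation}
for which $\mathcal{I}(\theta_{0})=\Sigma$ and $\Psi_{T}^{-1}=\diag(\sqrt{T},-\alpha_{0}T^{1-H})$. The second, for $\mu_{0}\neq0$, is
\begin{equation}\label{ex2}
\varphi_{T}=\begin{pmatrix}\mu_{0}^{-1}T^{H-1}&T^{-1/2}\\0&\mu_{0}T^{-1/2}\end{pmatrix},
\end{equation}
for which $\overline{\varphi}=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathcal{I}(\theta_{0})^{-1}=\diag(\sigma^{2}\lambda_{H},2\alpha_{0})$.
\end{remark}

The next three statements are the main theorems of Chiba and Takabatake. They hold for all $H\in(0,1/2)$, $\theta_{0}\in\Theta$ and $x_{0}\in\R$.

\begin{theorem}[\cite{CT}]\label{thm1}
Under Assumption~\ref{ass},
\[
\varphi_{T}^{-1}\bigl(\widehat{g(\theta)}_{T}-g(\theta_{0})\bigr)=\mathcal{I}(\theta_{0})^{-1}\Delta_{T}+\oP\toL\mathcal{N}(0,\mathcal{I}(\theta_{0})^{-1}).
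\]
\end{theorem}

\begin{theorem}[\cite{CT}]\label{thm2}
Under Assumption~\ref{ass},
\[
\Psi_{T}^{-1}(\widehat{\theta}_{T}-\theta_{0})=\mathcal{I}(\theta_{0})^{-1}\Delta_{T}+\oP\toL\mathcal{N}(0,\mathcal{I}(\theta_{0})^{-1}).
\]
\end{theorem}

\begin{theorem}[\cite{CT}]\label{thm3}
Under Assumption~\ref{ass}, the model is LAN in both parameterizations. That is, $\Delta_{T}\toL\mathcal{N}(0,\mathcal{I}(\theta_{0}))$ and, for every $u\in\R^{2}$,
\begin{align}
\log\frac{\mathrm{d}\widetilde{P}_{g(\theta_{0})+\varphi_{T}u}^{T}}{\mathrm{d}P_{\theta_{0}}^{T}}(X)
&=\langle u,\Delta_{T}\rangle-\frac{1}{2}\langle u,\mathcal{I}(\theta_{0})u\rangle+\oP,\label{LAN1}\\
\log\frac{\mathrm{d}P_{\theta_{0}+\Psi_{T}u}^{T}}{\mathrm{d}P_{\theta_{0}}^{T}}(X)
&=\langle u,\Delta_{T}\rangle-\frac{1}{2}\langle u,\mathcal{I}(\theta_{0})u\rangle+\oP.\label{LAN2}
\end{align}
\end{theorem}

\section{Asymptotic Efficiency of the MLEs}\label{sec:eff}
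The lower bounds follow from Theorem~\ref{thm3} as in \cite{CT}, by the following classical result.

\begin{theorem}[H\'ajek-Le Cam; see \cite{Ha} and {\cite[Section~3.11]{VW}}]\label{HLC}
Let a family of laws indexed by an open subset of $\R^{d}$ be LAN at $\vartheta_{0}$, with invertible rate matrices $\Phi_{T}\to0$ and positive definite information matrix $\mathcal{I}$. Let $w\colon\R^{d}\to[0,\infty)$ have closed, convex and symmetric sublevel sets. Then, for any estimators $\vartheta_{T}'$ and any $r>0$,
\[
\varliminf_{T\to\infty}\sup_{|\vartheta-\vartheta_{0}|<r}E_{\vartheta}^{T}\bigl[w(\Phi_{T}^{-1}(\vartheta_{T}'-\vartheta))\bigr]\geq\mathbb{E}[w(\xi)],\qquad\xi\sim\mathcal{N}(0,\mathcal{I}^{-1}).
\]
\end{theorem}

\subsection{Efficient Rates and Variances for $\alpha$ and $\mu$}
Apply Theorem~\ref{HLC} to \eqref{LAN2} with the choice \eqref{ex1}. The losses $w(x,y)=x^{2}$ and $w(x,y)=y^{2}$ give, for all estimators $\alpha_{T}'$, $\mu_{T}'$ and all $r>0$,
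\begin{gather*}
\varliminf_{T\to\infty}\sup_{|\theta-\theta_{0}|<r}E_{\theta}^{T}\bigl[T(\alpha_{T}'-\alpha)^{2}\bigr]\geq2\alpha_{0},\\
\varliminf_{T\to\infty}\sup_{|\theta-\theta_{0}|<r}E_{\theta}^{T}\bigl[T^{2(1-H)}(\mu_{T}'-\mu)^{2}\bigr]\geq\frac{\sigma^{2}\lambda_{H}}{\alpha_{0}^{2}}.
\end{gather*}
By Theorem~\ref{thm2}, $\sqrt{T}(\widehat{\alpha}_{T}-\alpha_{0})$ and $T^{1-H}(\widehat{\mu}_{T}-\mu_{0})$ converge jointly to independent centered normal variables with exactly these variances. In this sense, which is that of \cite{CT}, the MLEs are asymptotically efficient.

\subsection{Efficient Rate and Variance for $\gamma$}
Let $\mu_{0}\neq0$ and take \eqref{ex2}, so that the second row of $\varphi_{T}^{-1}$ is $(0,\sqrt{T}/\mu_{0})$. The map $g$ sends neighborhoods of $\theta_{0}$ onto neighborhoods of $g(\theta_{0})$. Hence Theorem~\ref{HLC}, applied to \eqref{LAN1} with $w(x,y)=y^{2}$, gives
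\[
\varliminf_{T\to\infty}\sup_{|\theta-\theta_{0}|<r}E_{\theta}^{T}\bigl[T(\gamma_{T}'-\gamma)^{2}\bigr]\geq2\alpha_{0}\mu_{0}^{2}=\frac{2\gamma_{0}^{2}}{\alpha_{0}}
\]
for all estimators $\gamma_{T}'$ and all $r>0$. By Theorem~\ref{thm1}, this is the variance of the normal limit of $\sqrt{T}(\widehat{\gamma}_{T}-\gamma_{0})$. For $\mu_{0}=0$ the inequality is trivial.

\section{Proof of the Main Results}\label{sec:proof}
\subsection{Preliminary Results}
The theorems rest on the following two statements. Their proofs, in Sections~\ref{sec:lemma} and \ref{sec:prop}, use nothing from the preceding pages except Section~\ref{sec:notation} and \eqref{moments}.

\begin{lemma}\label{lem}
Almost surely, for all $t\geq0$,
\begin{equation}\label{langevin}
Q_{t}=-\alpha_{0}\int_{0}^{t}Q_{u}\dd u+W_{t}+\int_{0}^{t}\rho_{u}\dd u,
\end{equation}
where
\begin{equation}\label{rho}
\rho_{u}:=c\,\delta\,u^{\delta-1}\int_{0}^{1}v^{\delta-1}(1-v)^{\delta}Z_{uv}\dd v.
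\end{equation}
\end{lemma}

\begin{proposition}\label{prop}
For each $T>0$, the matrix $G_{T}$ is almost surely positive definite. Moreover, for every $p\geq1$,
\[
\|G_{T}^{ij}-\Sigma^{ij}\|_{p}\lesssim T^{-1/2},\qquad T\geq1,\quad i,j\in\{1,2\}.
\]
\end{proposition}

The central limit theorem for stochastic integrals \cite[Chapter~1]{Ku} says that, for progressively measurable vectors $V^{T}$, convergence in probability of $\int_{0}^{T}V_{t}^{T}(V_{t}^{T})^{\ast}\dd t$ to a constant matrix $\Sigma$ implies $\int_{0}^{T}V_{t}^{T}\dd W_{t}\toL\mathcal{N}(0,\Sigma)$. Proposition~\ref{prop} therefore gives $G_{T}\toP\Sigma$ and $S_{T}\toL\mathcal{N}(0,\Sigma)$. By Assumption~\ref{ass},
\begin{equation}\label{CLT}
\Delta_{T}\toL\mathcal{N}(0,\mathcal{I}(\theta_{0})),\qquad\widetilde{\varphi}_{T}^{\ast}G_{T}\widetilde{\varphi}_{T}\toP\mathcal{I}(\theta_{0}).
\end{equation}

We pass between the two parameterizations by an exact identity. Since $\widetilde{\varphi}_{T}\Psi_{T}^{-1}=A_{T}J_{g}(\theta_{0})=\diag(\sqrt{T},-\alpha_{0}T^{1-H})$, every $\theta=(\alpha,\mu)\in\R^{2}$ satisfies
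\begin{equation}\label{exact}
A_{T}(g(\theta)-g(\theta_{0}))
=\begin{pmatrix}\sqrt{T}(\alpha-\alpha_{0})\\-\alpha T^{1-H}(\mu-\mu_{0})\end{pmatrix}
=\diag(1,\alpha/\alpha_{0})\,\widetilde{\varphi}_{T}\Psi_{T}^{-1}(\theta-\theta_{0}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}
By \eqref{MLE},
\[
\varphi_{T}^{-1}\bigl(\widehat{g(\theta)}_{T}-g(\theta_{0})\bigr)=-\widetilde{\varphi}_{T}^{-1}G_{T}^{-1}S_{T}=(\widetilde{\varphi}_{T}^{\ast}G_{T}\widetilde{\varphi}_{T})^{-1}\Delta_{T}.
\]
Now apply \eqref{CLT} and Slutsky's theorem.\qed

\subsection{Proof of Theorem~\ref{thm2}}
Theorem~\ref{thm1} implies $\widehat{\alpha}_{T}\toP\alpha_{0}$, so $\mathbb{P}[\widehat{\alpha}_{T}\neq0]\to1$. On this event, \eqref{exact} gives
\[
\Psi_{T}^{-1}(\widehat{\theta}_{T}-\theta_{0})
=\bigl[\widetilde{\varphi}_{T}^{-1}\diag(1,\alpha_{0}/\widehat{\alpha}_{T})\,\widetilde{\varphi}_{T}\bigr]\,\varphi_{T}^{-1}\bigl(\widehat{g(\theta)}_{T}-g(\theta_{0})\bigr).
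\]
The matrix in brackets tends to the identity in probability, because $\widetilde{\varphi}_{T}$ has an invertible limit. The claim follows from Theorem~\ref{thm1}.\qed

\subsection{Proof of Theorem~\ref{thm3}}
The left-hand side of \eqref{LAN1} is \eqref{LR} with $h=\widetilde{\varphi}_{T}u$. By \eqref{exact}, the left-hand side of \eqref{LAN2} is \eqref{LR} with $h=\diag(1,\alpha_{T}/\alpha_{0})\widetilde{\varphi}_{T}u$, where $\alpha_{T}\to\alpha_{0}$ is the first coordinate of $\theta_{0}+\Psi_{T}u$. In both cases $h=\widetilde{\varphi}_{T}u+o(1)$. Since $S_{T}$ and $G_{T}$ are bounded in probability, both sides in question equal
\[
\langle u,\Delta_{T}\rangle-\frac{1}{2}\langle u,\widetilde{\varphi}_{T}^{\ast}G_{T}\widetilde{\varphi}_{T}u\rangle+\oP,
\]
and \eqref{CLT} finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lemma}
We integrate by parts in the definition of $Y_{t}$. Fix $t>0$ and write $\bar{d}_{H}\eta(t,s)=s^{\delta}F(s)$, where
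\[
F(s):=\int_{s}^{t}(u-s)^{\delta-1}u^{-\delta}\dd u=\int_{1}^{t/s}(v-1)^{\delta-1}v^{-\delta}\dd v.
\]
Differentiating the second expression, and integrating the first by parts, we get
\[
-sF'(s)=t^{1-\delta}(t-s)^{\delta-1},\qquad
\delta F(s)=t^{-\delta}(t-s)^{\delta}+\delta\int_{s}^{t}(u-s)^{\delta}u^{-\delta-1}\dd u.
\]
Subtracting the second identity from the first and multiplying by $s^{\delta-1}$ yields
\begin{equation}\label{kernel}
-\bar{d}_{H}\,\partial_{s}\eta(t,s)=t^{-\delta}(t-s)^{\delta-1}s^{\delta}-\delta s^{\delta-1}\int_{s}^{t}(u-s)^{\delta}u^{-\delta-1}\dd u.
\end{equation}
The last integral lies between $0$ and $\log(t/s)$. Hence both terms of \eqref{kernel} are integrable over $(0,t)$, and $0\leq F(s)\leq1/\delta+\log(t/s)$. Thus $\eta(t,\cdot)$ is absolutely continuous on $[0,t]$ and vanishes at both endpoints.

For any such function $f$ we have $\int_{0}^{t}f\dd B^{H}=-\int_{0}^{t}f'(s)B_{s}^{H}\dd s$. Indeed, $f=-\int_{0}^{t}f'(s)\mathbf{1}_{[0,s]}\dd s$, and this integral converges absolutely in the Hilbert space of Wiener integrands, where $\mathbf{1}_{[0,s]}$ has norm $s^{H}$. Adding the ordinary formula for the $C^{1}$ path $Z-\sigma B^{H}$ gives $\int_{0}^{t}f\dd X=-\int_{0}^{t}f'(s)Z_{s}\dd s$.

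The first term of \eqref{kernel} is, up to the factor $c$, the kernel which defines $Q_{t}$. Therefore, by Fubini's theorem and the substitution $s=uv$,
\begin{align*}
Y_{t}=-\frac{1}{\sigma}\int_{0}^{t}\partial_{s}\eta(t,s)Z_{s}\dd s
&=Q_{t}-c\,\delta\int_{0}^{t}u^{-\delta-1}\int_{0}^{u}s^{\delta-1}(u-s)^{\delta}Z_{s}\dd s\dd u\\
&=Q_{t}-\int_{0}^{t}\rho_{u}\dd u.
\end{align*}
Together with \eqref{Y}, this proves \eqref{langevin} for each $t$, and by continuity for all $t$ at once.\qed

\begin{remark}\label{rem:KL}
In the present normalization, the formula of \cite{KL} mentioned in the introduction reads $Q_{t}=\frac{1}{2}\int_{0}^{t}\{(t/s)^{\delta}+(s/t)^{\delta}\}\dd Y_{s}$. It expresses the derivative of $Q-Y$ through integrals with respect to $Y$, and leads to a two-dimensional linear system with time-dependent coefficients. With \eqref{rho} there is no system to analyze.
\end{remark}

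\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}
By \eqref{langevin}, $Q$ has quadratic variation $t$. So almost surely it is not a multiple of $t^{\delta}$ on $[0,T]$, and the Gram matrix $G_{T}$ is positive definite.

Next we claim that, for every $p\geq1$,
\begin{equation}\label{bounds}
\|\rho_{t}\|_{p}\lesssim t^{\delta-1},\qquad\|Q_{t}\|_{p}\lesssim1,\qquad t>0.
\end{equation}
The first bound follows from \eqref{rho} and \eqref{moments}. For the second, solve \eqref{langevin}:
\[
Q_{t}=\int_{0}^{t}e^{-\alpha_{0}(t-s)}\dd W_{s}+\int_{0}^{t}e^{-\alpha_{0}(t-s)}\rho_{s}\dd s.
\]
The first term is centered normal with variance at most $1/(2\alpha_{0})$. The second is bounded in $L^{p}$ because $\int_{0}^{t}e^{-\alpha_{0}(t-s)}s^{\delta-1}\dd s\leq1/\delta+1/\alpha_{0}$.

We now estimate the three entries of $G_{T}$ for $T\geq1$. We may assume $p\geq2$.

\medskip
\underline{The entry $G_{T}^{11}$.} It\^o's formula for $Q^{2}$ gives
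\begin{equation}\label{ito}
2\alpha_{0}\int_{0}^{T}Q_{t}^{2}\dd t-T=2\int_{0}^{T}Q_{t}\dd W_{t}+2\int_{0}^{T}Q_{t}\rho_{t}\dd t-Q_{T}^{2}.
\end{equation}
By \eqref{bounds} and the inequalities of Burkholder-Davis-Gundy, Minkowski and Cauchy-Schwarz, the three terms on the right have $L^{p}$-norms $O(T^{1/2})$, $O(T^{\delta})$ and $O(1)$. Since $\delta<1/2$, division by $2\alpha_{0}T$ gives $\|G_{T}^{11}-1/(2\alpha_{0})\|_{p}\lesssim T^{-1/2}$.

\medskip
\underline{The entry $G_{T}^{12}=G_{T}^{21}$.} This is a constant multiple of $T^{-1-\delta}\int_{0}^{T}t^{\delta}Q_{t}\dd t$. The product rule for $t^{\delta}Q_{t}$ gives
\[
\alpha_{0}\int_{0}^{T}t^{\delta}Q_{t}\dd t=\int_{0}^{T}t^{\delta}\dd W_{t}+\int_{0}^{T}t^{\delta}\rho_{t}\dd t+\delta\int_{0}^{T}t^{\delta-1}Q_{t}\dd t-T^{\delta}Q_{T}.
\]
By \eqref{bounds}, the four terms on the right have $L^{p}$-norms $O(T^{\delta+1/2})$, $O(T^{2\delta})$, $O(T^{\delta})$ and $O(T^{\delta})$. Hence $\|G_{T}^{12}\|_{p}\lesssim T^{-1/2}$.

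\medskip
\underline{The entry $G_{T}^{22}$.} Since $2-2H=1+2\delta$, this entry does not depend on $T$:
\[
G_{T}^{22}=\frac{c^{2}\,\mathrm{B}(\delta,1+\delta)^{2}}{1+2\delta}
=\frac{\Gamma(1+\delta)}{2H\sigma^{2}\,\Gamma(1-\delta)\Gamma(2+2\delta)}=\frac{1}{\sigma^{2}\lambda_{H}}.
\]
The proposition is proved.\qed

\begin{remark}
The corresponding estimate in \cite[Proposition~6.1]{CT} has the rate $T^{-\kappa(H)}$ for some $\kappa(H)>0$. Proposition~\ref{prop} gives $\kappa(H)=1/2$ for every $H\in(0,1/2)$. This value cannot be improved, because \eqref{ito} shows that
\[
\sqrt{T}\left(G_{T}^{11}-\frac{1}{2\alpha_{0}}\right)=\frac{1}{\alpha_{0}\sqrt{T}}\int_{0}^{T}Q_{t}\dd W_{t}+\oP\toL\mathcal{N}\left(0,\frac{1}{2\alpha_{0}^{3}}\right).
\]
For $H>1/2$ and $x_{0}=\mu_{0}=0$, the same limit was obtained in \cite{BCS} from the Laplace transform.
\end{remark}

\end{document}
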